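# The Exact Error of the Best Weighted Subsample in Two Gaussian Functional Regression Models

Claude

*Autonomous unpublished manuscript*

**Summary.** Optimal subsampling methods for functional data are judged by the integrated squared distance between the subsample fit and the full-data fit. We determine the smallest value of this distance, with its exact constant, when any $L$ of the $n$ records may be kept with any weights and $\log n\ll L\ll n$. We assume Gaussian curves with polynomially decaying eigenvalues. For the smoothing spline in the functional linear model, under accuracy conditions on the full-data fit, the smallest distance is asymptotic to an explicit multiple of $n\lambda^{-2}\{L\log(n/L)\}^{1-b}$. Here $\lambda$ is the smoothing parameter and $b$ is a decay exponent. For function-on-scalar regression with bounded covariates, it is asymptotic to an explicit multiple of $L^{-1}\{L\log(n/L)\}^{1-b}$. In this second model, no estimator computed from the kept responses does better for all coefficient functions. The best design is determined by Kiefer's criterion $\operatorname{tr}M^{-1/b}$, which lies between A- and D-optimality.

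*Keywords:* Functional data analysis; Lower bound; Optimal design; Small ball probability; Subsampling.

## 1. Introduction

A data set with millions of curves is expensive to store, share and refit. It is therefore often replaced by a small weighted subsample. To judge such a replacement, one needs to know how accurate the best subsample of the same size would be.

For scalar variables, Ma et al. (2015) studied leverage sampling, Wang et al. (2018) derived optimal probabilities, and Wang and Kim (2022) improved the estimator used after sampling. Selection by someone who sees all the data was studied in finite dimension by Hanneke et al. (2025) and Borodow (2026).

For functional predictors, Liu, You and Cao (2021) introduced functional L-optimality subsampling (FLoS). They draw $L$ records independently and fit a weighted penalized spline. Their asymptotic integrated mean squared error relative to the full-data fit is proportional to $1/L$. Other sampling probabilities were derived by He and Yan (2022), Yan et al. (2022) and, for kernel methods, Vayness and Sangnier (2026). Optimizing probabilities does not tell us how much another way of choosing records could gain. Liu, You and Cao also leave subsampling for functional responses open.

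Three other lines of work are close to ours. Approximating a mean curve by a weighted subsample is a kernel quadrature problem. The bounds of Belhadji et al. (2020) and Hayakawa et al. (2022) for that problem are at best of the order of the $L$th eigenvalue. Turner et al. (2020) balance Gaussian vectors by signs, and Luo and Xu (2026) do so for fractional Brownian paths. Finally, Dereich (2003) approximates a Gaussian process by independent codewords, while Venkataramanan et al. (2014a, b) use sparse sums as codewords for finite-dimensional sources.

In this paper we optimize over all subsamples and all weights. The governing quantity is
$$R=L\log(n/L)\sim\log\binom nL .$$
For Gaussian curves with polynomial eigenvalue decay and $\log n\ll L\ll n$, we obtain three results.

1. In the functional linear model, fitted with unrestricted knots, we find the smallest error and its constant, provided the full-data fit is accurate enough. For Brownian predictors, a second-derivative penalty, $\lambda=n^{1/7}$ and $R\gg\lambda$, it decreases as $R^{-9}$.
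2. For functional responses with bounded covariates, we again find the smallest error and its constant. When the coefficient functions are unrestricted, the lower bound covers every estimator based on the kept responses.
3. In the second model, a subsample attaining the bound with a linear fit must asymptotically minimize $\operatorname{tr}M^{-1/b}$, where $M$ is its information matrix. Thus the smoothness of the noise determines the design criterion.

The constants come from small ball calculations of a classical kind (Li and Shao, 2001; Dereich, 2003). The new step is to show that heavily overlapping subsamples attain them, and that arbitrary weights cannot improve them.

Section 2 gives the model and assumptions. Sections 3 and 4 treat scalar and functional responses. Section 5 works out examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. Preliminary

### 2.1. Functional Linear Model

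Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$, or to a product of such spaces, and let $|\cdot|$ be the Euclidean norm. We write "w.h.p." for "with probability tending to one". The data are independent copies from the centered model
$$y_i=\langle x_i,\beta\rangle+\varepsilon_i,\qquad i=1,\dots,n.$$
The error $\varepsilon_i$ is independent of $x_i$, with mean zero and variance $\sigma^2\in(0,\infty)$.

### 2.2. Full Data Estimation

Fix $q\ge1$ and a nonrandom $\lambda=\lambda_n>0$. For weights $w_i\ge0$, consider
$$\sum_{i=1}^nw_i\{y_i-\langle x_i,f\rangle\}^2+\lambda\|f^{(q)}\|^2,\qquad f\in W^{q,2}[0,1].\tag{1}$$
The full-data estimator $\widehat\beta$ minimizes (1) with all $w_i=1$. This is the smoothing spline estimator (Crambes et al., 2009; Yuan and Cai, 2010). It uses the criterion of Liu, You and Cao without a restriction on the knots.

Let $\Pi$ be the projection onto the space $\mathcal P$ of polynomials of degree less than $q$. Define $Gx\perp\mathcal P$ by $\langle(Gx)^{(q)},h^{(q)}\rangle=\langle x-\Pi x,h\rangle$ for all $h\in W^{q,2}$. By the normal equations, $f$ minimizes (1) if and only if
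$$(I-\Pi)f=\sum_i\alpha_iGx_i,\qquad\sum_i\alpha_i\Pi x_i=0,\qquad\text{where }\alpha_i=\frac{w_i\{y_i-\langle x_i,f\rangle\}}{\lambda}.\tag{2}$$

### 2.3. Assumptions

We say that a centered Gaussian curve has *spectrum* $(\mu,b)$ if its covariance eigenvalues satisfy $\mu_j\sim\mu j^{-b}$, with $\mu>0$ and $b>1$.

**Assumption 1.** $n/L\to\infty$ and $L/\log n\to\infty$.

**Assumption 2.** The predictor $x_i$ is centered Gaussian, $\Pi x_i$ is nondegenerate on $\mathcal P$, and $Gx_i$ has spectrum $(\mu,b)$.

**Assumption 3.** (i) $\sum_i\langle x_i,\widehat\beta-\beta\rangle^2=o_P(R)$. (ii) $\|\widehat\beta-\beta\|^2+n\lambda^{-2}R^{1-b}=o_P(1/\log n)$.

**Remark 1.** Assumption 2 does not require the penalty and the covariance to share eigenfunctions. Assumption 3(i) asks, roughly, that $R$ dominate the degrees of freedom of the fit. Part (ii) is used only to make the weights nonnegative. Section 5.1 gives a model satisfying all three assumptions.

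We do not use the bound $c/K$ on the smallest eigenvalue of the spline Gram matrix in Assumption 4 of Liu, You and Cao. With $K$ quasi-uniform knots, that matrix has trace $O_P(1/K)$ by Cauchy–Schwarz, so its smallest eigenvalue is $O_P(K^{-2})$.

## 3. The Best Subsample

### 3.1. Subsample Estimator

A *subsample estimator* $\widetilde\beta$ is a minimizer of (1) with at most $L$ nonzero weights. The weights may depend on the full data in any way. This includes the inverse probability weights of FLoS. It also includes any positive smoothing parameter for the subsample, since changing $\lambda$ rescales the weights. Define
$$\mathcal E_n=\inf_{\widetilde\beta}\|\widetilde\beta-\widehat\beta\|^2,\qquad\omega=\frac{\pi}{\sin(\pi/b)},\qquad A_b=\Big(\frac\omega b\Big)^b\Big(\frac b2\Big)^{b-1}.$$

### 3.2. Asymptotic Results for $\mathcal E_n$

The first theorem limits what any choice of records and weights can achieve.

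**Theorem 1.** *Under Assumptions 1, 2 and 3(i), for every $\eta>0$, w.h.p.*
$$\mathcal E_n\ge(1-\eta)A_b\,\mu\sigma^2\,n\lambda^{-2}R^{1-b}.$$

The second shows that the bound is attained.

**Theorem 2.** *Under Assumptions 1–3,*
$$\mathcal E_n=\{1+o_P(1)\}A_b\,\mu\sigma^2\,n\lambda^{-2}\{L\log(n/L)\}^{1-b}.$$

**Remark 2.** Suppose (1) is restricted to $k\le L$ basis functions. At the full-data fit, the normal equations are $k$ linear equations in $w$, solved by $w\equiv1$. Carathéodory's theorem gives a nonnegative solution with at most $k$ nonzero entries, so the smallest error is zero. A positive lower bound therefore needs more basis functions than kept curves, which is why we leave the knots unrestricted.

## 4. Extension to Functional Responses

### 4.1. Full Data Estimation

Now let the data be independent copies from
$$y_i(t)=u_i^T\beta(t)+\varepsilon_i(t),\qquad u_i\in\mathbb R^d,\quad\beta\in(L^2[0,1])^d,$$
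with $d$ fixed. The full-data estimator is $\widehat\beta=(\sum_iu_iu_i^T)^{-1}\sum_iu_iy_i$.

**Assumption 4.** The covariate $u_i$ has compact support $\mathcal U$, and $E(u_iu_i^T)$ is nonsingular. The noise $\varepsilon_i$ is independent of $u_i$ and is centered Gaussian, with covariance $\Sigma$ and spectrum $(\mu,b)$.

Let $\mathcal M$ be the convex hull of $\{uu^T:u\in\mathcal U\}$. Put
$$\Phi=\min_{M\in\mathcal M}\operatorname{tr}M^{-1/b},\qquad D_n=\Big(\frac\omega b\Big)^b\Big(\frac{b-1}2\Big)^{b-1}\frac{\mu\,\Phi^b}{L\{L\log(n/L)\}^{b-1}}.$$
The trace is infinite for singular $M$. By strict convexity, the minimizer $M_*$ is unique.

### 4.2. Subsampling Based Estimation

We consider two classes of procedures.

A *linear subsample fit* is $\widetilde\beta=\sum_{i\in S}a_iy_i$, where $|S|=L$, $a_i\in\mathbb R^d$ and $\sum_{i\in S}a_iu_i^T=I$. Both $S$ and the $a_i$ may depend on the full data. Every weighted least squares fit on at most $L$ records has this form.

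A *subsampling rule* chooses a set $S$ with $|S|\le L$ from the full data and an independent random seed. It then reports any measurable function of $S$, the seed, all the covariates and the responses $(y_i)_{i\in S}$.

**Theorem 3.** *Suppose Assumptions 1 and 4 hold, and let $\eta>0$.*

*(i) W.h.p., uniformly in $\beta$, every linear subsample fit satisfies*
$$\min\{\|\widetilde\beta-\widehat\beta\|^2,\ \|\widetilde\beta-\beta\|^2\}\ge(1-\eta)D_n.\tag{3}$$

*(ii) For every sequence of subsampling rules, there are coefficient functions $\beta=\beta_n$ under which (3) holds w.h.p.*

*(iii) If a linear subsample fit has $\|\widetilde\beta-\widehat\beta\|^2\le\{1+o_P(1)\}D_n$, then $L^{-1}\sum_{i\in S}u_iu_i^T\to M_*$ in probability.*

### 4.3. Optimal Subsamples

**Theorem 4.** *Suppose Assumptions 1 and 4 hold, and let $\eta>0$. There are nonrandom weights $w_1,\dots,w_n\ge0$, not depending on $\beta$, with the following property. W.h.p., uniformly in $\beta$, there is a set $S$ with $|S|\le L$ such that*
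$$\widetilde\beta_S=\Big(\sum_{i\in S}w_iu_iu_i^T\Big)^{-1}\sum_{i\in S}w_iu_iy_i\quad\text{satisfies}\quad\|\widetilde\beta_S-\widehat\beta\|^2\le(1+\eta)D_n.$$

**Remark 3.** The weights are fixed in advance. Choosing the best $S$ therefore gives a procedure in both classes of Section 4.2, and $D_n$ is the exact limit for each class.

**Remark 4.** The criterion $\operatorname{tr}M^{-1/b}$ belongs to the family of Kiefer (1974). It approaches A-optimality for rough noise ($b\downarrow1$) and D-optimality for smooth noise ($b\to\infty$). Kiefer's equivalence theorem is what makes the bounds meet. Each kept record can be chosen among about $n/L$ candidates, and at $M_*$ no record needs more choice than that.

The proof of Theorem 4 gives no fast search. Algorithm 1 gives up the constant and scores each record at most once. It requires $\Sigma$, and its tuning constants are those in the proof of Lemma 2, with $\delta=1/2$.

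**Algorithm 1 (Greedy subsampling for functional responses).**

- **Step 1:** Compute the residuals $r_i=y_i-u_i^T\widehat\beta$ and their first $\lfloor R\rfloor$ principal component scores.
- **Step 2:** Keep the last $\ell=\lfloor L/2\rfloor$ records with weights $1/\ell$. Let $f=\ell^{-1}\sum u_ir_i$ over these records.
- **Step 3:** Pass through $O(\log L)$ disjoint batches of decreasing size. In each batch, keep the records whose standardized scores of $u_ir_i$ align best with what remains of $-f$. Give them a common weight and update the remainder.
- **Step 4:** Fit weighted least squares to the kept records.

**Proposition 1.** *Under Assumptions 1 and 4, Algorithm 1 keeps at most $L$ records and has $\|\widetilde\beta-\widehat\beta\|^2=O_P(D_n)$.*

## 5. Applications

### 5.1. Brownian Predictors

**Corollary 1.** *In the model of Section 2, let $x_i$ be standard Brownian motion, $\beta\in W^{q,2}$ and $\lambda=n^{1/(2q+3)}$. If $n/L\to\infty$ and $R/\lambda\to\infty$, then Assumptions 1–3 hold with $b=4q+2$ and $\mu=\pi^{-b}$. In particular, for $q=2$,*
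$$\mathcal E_n=\{1+o_P(1)\}\,\frac15\Big(\frac{1+\sqrt5}2\Big)^{10}\frac{\sigma^2n^{5/7}}{\{L\log(n/L)\}^9}.$$

### 5.2. Subsample Size and Design for Functional Responses

**Corollary 2.** *Under Assumptions 1 and 4, some sequence of subsampling rules has $\sqrt n\,\|\widetilde\beta-\widehat\beta\|\to0$ in probability, uniformly in $\beta$, if and only if*
$$\frac{L}{n^{1/b}(\log n)^{-(b-1)/b}}\to\infty.$$

For standard Brownian noise, $b=2$ and
$$D_n=\frac{\Phi^2}{8L^2\log(n/L)}.$$
The threshold in Corollary 2 is then $\sqrt{n/\log n}$. For estimating a mean curve, $\Phi=1$.

To see the effect on design, take $\mathcal U=\{(1,0)^T,(0,a)^T\}$ with $a>0$. The optimal ratio of records of the second type to records of the first is $a^{-2/(b+1)}$. A-optimality would give $a^{-1}$, and D-optimality would give $1$.

## 6. Conclusions and Discussion

In both models, the criterion used for FLoS has an exact limit, governed by the number of available subsamples. Records chosen jointly can cancel one another's errors in about $L\log(n/L)$ directions. This is why the error falls faster than $1/L$.

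Our constructions use the full-data fit. They measure how far data can be compressed, and they do not make that fit cheaper to compute. We do not know whether the sharp constants can be reached in polynomial time. Non-Gaussian curves, unbounded scalar covariates and function-on-function regression are not covered.

## Appendix: Proofs

### A.1. Notation and Three Lemmas

Constants $c,C$ do not depend on $n$ or $L$, and $n$ is taken large. Put $m=\lfloor n/L\rfloor$ and $\rho=R^{(1-b)/2}$. Assumption 1 gives $L=o(R)$, $R=o(n)$ and $R\le L^2$. There are at most $e^{R+L}$ sets of at most $L$ indices. A vector is *sparse* if it has at most $L$ nonzero entries.

Let $g_1,\dots,g_n$ be independent copies of $g=\sum_j\sqrt{\mu_j}\,\xi_j\varphi_j$, with spectrum $(\mu,b)$. Let $H$ be the closed span of the $\varphi_j$. For $f\in H^d$, put $f_j=\langle f,\varphi_j\rangle\in\mathbb R^d$ and
$$\|f\|_c^2=\sum_j|f_j|^2/\mu_j,\qquad\|f\|_*^2=\sum_j\min\{1,(j/R)^b\}|f_j|^2.$$
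Let $P_J$ and $P_J^\perp$ keep the coordinates $j\le J$ and $j>J$. Comparing coefficients gives $\|f\|_*\le\|f\|$, $E\|g\|_*^2\le C\rho^2$ and, for $1\le J\le R$,
$$\begin{aligned}\|P_J^\perp f\|&\le(R/J)^{b/2}\|f\|_*,&\qquad\|P_Jf\|_c&\le CR^{b/2}\|f\|_*,\\\|P_J^\perp f\|&\le CJ^{-b/2}\|f\|_c,&\|f\|_*&\le CR^{-b/2}\|f\|_c.\end{aligned}\tag{4}$$

Put $\Lambda(t)=\omega(t\mu)^{1/b}$ and $B_j=t\mu_j/(1+t\mu_j)$. Riemann sums and $\int_0^\infty(1+x^b)^{-1}dx=\omega/b$ give, as $t\to\infty$,
$$\sum_j\log(1+t\mu_j)\sim\Lambda(t),\qquad\sum_jB_j\sim\frac{\Lambda(t)}b,\qquad\sum_jB_j(1-B_j)\sim\frac{\Lambda(t)}{b^2}.\tag{5}$$
Put $v_*=1-1/b$ and $F(s)=-\{s+\log(1-s)\}/2$. Then (5) also gives $\sum_jF(B_j)\sim v_*\Lambda(t)/2$.

If $Z$ has independent $N(z_j,s_j^2)$ coordinates, Markov's inequality for $e^{-t\|Z\|^2/2}$ gives
$$P(\|Z\|^2\le D)\le\exp\Big[\frac{tD}2-\frac12\sum_j\Big\{\log(1+ts_j^2)+\frac{tz_j^2}{1+ts_j^2}\Big\}\Big].\tag{6}$$
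We also use Gaussian concentration. If $Z$ is centered Gaussian in a Hilbert space, with largest covariance eigenvalue $s^2$, then
$$P\{\|Z\|>(E\|Z\|^2)^{1/2}+as\}\le e^{-a^2/2}.\tag{7}$$

**Lemma 1.** *W.h.p., $\|\sum_i\alpha_ig_i\|_*\le C\rho|\alpha|$ for all sparse $\alpha$, and $\|\sum_i\alpha_ig_i\|_*\le C\sqrt n\,R^{-b/2}|\alpha|$ for all $\alpha\in\mathbb R^n$.*

*Proof.* For a fixed unit vector $\alpha$, the sum has the law of $g$. In the norm $\|\cdot\|_*$, its largest covariance eigenvalue is at most $CR^{-b}$. Apply (7) with $a=2\sqrt R$ on a $1/2$-net of the unit sphere of each support. There are at most $e^{R+L}5^L$ points in all, and passing from the nets to the spheres costs a factor two. For the second claim use $a=2\sqrt n$ and a net of $5^n$ points. ∎

The next lemma turns a small error in the weak norm $\|\cdot\|_*$ into a small $L^2$ error, using few extra records. Greedy encoding with geometrically decreasing coefficients appears in Venkataramanan et al. (2014b). Here the working dimension decreases too.

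**Lemma 2.** *Let the $u_i$ be as in Assumption 4 and independent of the $g_i$. Fix $\delta\in(0,1)$. There are nonrandom $\gamma_i\ge0$ such that w.h.p. the following holds. For all $f,\Delta\in H^d$ with $\|f\|_*\le1$ and $\|\Delta\|_*\le R^{-b/2}$, some $S\subset\{i\le\delta n\}$ with $|S|\le\delta L$ satisfies*
$$\Big\|f-\sum_{i\in S}\gamma_iu_i(g_i-u_i^T\Delta)\Big\|\le C_\delta,\qquad\sum_{i\in S}\gamma_i\le C_\delta\sqrt L/\rho.$$

*Proof.* Write $Z_S=\sum_{i\in S}u_i(g_i-u_i^T\Delta)$.

*One batch.* Take $sm$ indices, with $\sqrt L\le s\le L$, and put $J=s\log m\le R$. Let $S$ range over the $s$-subsets of this batch. We claim that there are constants $0<c_1\le C_1/2$ such that, with probability at least $1-3e^{-s}$, for all admissible $\Delta$:

- (a) every $S$ has $\|P_JZ_S\|_c\le C_1\sqrt{sJ}$ and $\|P_J^\perp Z_S\|\le C_1\sqrt{sJ}\,J^{-b/2}$;
- (b) every $h=P_Jh$ has $\max_S\langle h,P_JZ_S\rangle_c\ge c_1\sqrt{sJ}\,\|h\|_c$.

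First let $\Delta=0$. Given the $u_i$, each component of $Z_S$ is distributed as $g$ times a factor of size at most $C\sqrt s$. There are at most $(em)^s\le e^{2J}$ sets, so (7) with $a^2=6J$ gives (a).

For (b), fix $\|h\|_c=1$. Given $u_i$, the variable $\langle h,u_iP_Jg_i\rangle_c$ is centered normal with variance $u_i^TNu_i$, where $N=\sum_jh_jh_j^T/\mu_j$ has trace one. This variance is bounded, and its mean is bounded away from zero. For small $c_1$, it therefore exceeds $(4c_1)^2$ with probability bounded away from zero. Hence the variable exceeds $4c_1\sqrt{\log m}$ with probability at least $m^{-2/3}$.

By the binomial Chernoff bound, at least $s$ indices exceed this level, except with probability $\exp(-sm^{1/3}/8)$. This survives a union bound over a $(c_1/C_1)$-net of the unit sphere, which has $e^{O(J)}$ points. By (a), the maximum in (b) is then at least $3c_1\sqrt{sJ}$ on the whole sphere.

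By (4), an admissible $\Delta$ changes $P_JZ_S$ by at most $Cs$ in $\|\cdot\|_c$, and $P_J^\perp Z_S$ by at most $CsJ^{-b/2}$ in $\|\cdot\|$. Since $s=o(\sqrt{sJ})$, the claim follows after enlarging $C_1$.

*Iteration.* Put $\kappa=(1-c_1^2/C_1^2)^{1/2}$ and choose $\theta\in(0,1)$ with $\kappa<\theta^{b/2}$. Define
$$s_k=\lceil\delta(1-\theta)\theta^kL/2+\sqrt L\,\rceil,\qquad J_k=s_k\log m\ge c_\delta\theta^kR.$$
Let $k_*=O(\log L)$ be the first $k$ with $\kappa^k\le R^{-b/2}$. Then $\sum_{k<k_*}s_k\le\delta L$, so disjoint batches of sizes $s_km$ fit in $\{i\le\delta n\}$. W.h.p. all of them satisfy (a) and (b).

Start from $h_0=P_{J_0}f$. By (4), $\|f-h_0\|\le C_\delta$ and $\|h_0\|_c\le r_0:=CR^{b/2}$. Suppose $h_k=P_{J_k}h_k$ and $y:=\|h_k\|_c\le r_k:=\kappa^kr_0$. Choose $S_k$ by (b), and give batch $k$ the nonrandom weight
$$\gamma^{(k)}=\frac{c_1r_k}{C_1^2\sqrt{s_kJ_k}}.$$
Then $h_k'=h_k-\gamma^{(k)}P_{J_k}Z_{S_k}$ satisfies
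$$\|h_k'\|_c^2\le y^2-2(c_1/C_1)^2r_ky+(c_1/C_1)^2r_k^2\le r_{k+1}^2.$$
The last inequality holds at $y=0$ and at $y=r_k$, hence between them by convexity. Set $h_{k+1}=P_{J_{k+1}}h_k'$. Telescoping gives
$$f-\sum_{k<k_*}\gamma^{(k)}Z_{S_k}=(f-h_0)+h_{k_*}+\sum_{k<k_*}\big\{P^\perp_{J_{k+1}}h_k'-\gamma^{(k)}P_{J_k}^\perp Z_{S_k}\big\}.$$
By (4) and (a), the $k$th summand has norm at most $Cr_kJ_{k+1}^{-b/2}\le C_\delta(\kappa\theta^{-b/2})^k$. Also $\|h_{k_*}\|\le Cr_{k_*}\le C$. Finally, $\sum_ks_k\gamma^{(k)}\le Cr_0/\sqrt{\log m}\le C\sqrt L/\rho$. ∎

The third lemma shows that choosing one candidate from each block can imitate a prescribed Gaussian law. It combines planting, as in Mossel et al. (2022), with a Rényi bound of the kind used in channel resolvability (Hayashi, 2006). It also uses the inequality of Talagrand (1996): a law on $\mathbb R^k$ with relative entropy $\mathrm{KL}$ from the standard normal law can be coupled to that law with mean squared distance at most $2\,\mathrm{KL}$.

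**Lemma 3.** *Let $U_{lk}$, for $l\le\ell$ and $k\le m'$, be independent $N(0,I_N)$ vectors. Let $Q=N(a,I-B)$ be a law on $(\mathbb R^N)^\ell$ with $0\preceq B\prec I$, and let $\theta\in(0,1]$. Suppose every block $l$ satisfies*
$$\mathrm{cost}_l:=\tfrac12|a_l|^2+\operatorname{tr}\{F(B)\}_{ll}\le\frac{\log m'}{1+\theta}.$$
*Then, on an extended probability space, there are $V\sim Q$ and random indices $k_l$ with $E\sum_l|U_{lk_l}-V_l|^2\le2\ell/\theta$.*

*Proof.* Draw $V\sim Q$ and independent uniform indices $k_l$. Form an array $U'$ with $U'_{lk_l}=V_l$ and independent standard normal entries elsewhere. All densities below are relative to standard normal laws.

For $\mathcal I\subset\{1,\dots,\ell\}$, let $p_{\mathcal I}$ be the density of $V_{\mathcal I}$, with $p_\emptyset=1$. The density $W$ of $U'$ is the average of the density of $Q$ over all $(m')^\ell$ selections. Grouping selections by the set on which they agree with $(k_l)$ gives
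$$E\{W(U')\mid V,(k_l)\}\le\sum_{\mathcal I}(m')^{-|\mathcal I|}p_{\mathcal I}(V_{\mathcal I}).$$
By Jensen's inequality and the subadditivity of $x^\theta$,
$$E\log W(U')\le\frac1\theta\log\sum_{\mathcal I}(m')^{-\theta|\mathcal I|}E\,p_{\mathcal I}(V_{\mathcal I})^\theta.\tag{8}$$

Let $B_{\mathcal I}$ be the principal submatrix for $\mathcal I$. Gaussian integration gives
$$\theta^{-1}\log E\,p_{\mathcal I}(V_{\mathcal I})^\theta=\tfrac{1+\theta}2\,a_{\mathcal I}^T(I+\theta B_{\mathcal I})^{-1}a_{\mathcal I}+\operatorname{tr}F_\theta(B_{\mathcal I}),$$
where
$$F_\theta(s)=-\tfrac12\log(1-s)-\tfrac1{2\theta}\log(1+\theta s)\le F(s)+\theta s^2/4\le(1+\theta)F(s).$$
Since $F$ is convex, $F(v^TBv)\le v^TF(B)v$ for unit vectors $v$. Summing over an eigenbasis of $B_{\mathcal I}$ gives $\operatorname{tr}F(B_{\mathcal I})\le\sum_{l\in\mathcal I}\operatorname{tr}\{F(B)\}_{ll}$.

Each term of the sum in (8) is therefore at most one, and the relative entropy of $U'$ is at most $\ell/\theta$. Couple $U'$ to $U$ by Talagrand's inequality. ∎

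We apply Lemma 3 with $\ell\le L$ to the first $N$ standardized scores of the curves, where $N$ is so large that $n\sum_{j>N}\mu_j=o(\rho^2)$. Let $i_l$ be the selected indices and $\bar V_l=\sum_{j\le N}\sqrt{\mu_j}V_{lj}\varphi_j$. Cauchy–Schwarz and (4) give, uniformly in $\alpha\in\mathbb R^\ell$,
$$\Big\|\sum_l\alpha_l(g_{i_l}-\bar V_l)\Big\|_*\le|\alpha|\{O_P(R^{-b/2}\sqrt L)+o_P(\rho)\}=|\alpha|\,o_P(\rho).\tag{9}$$

### A.2. Proof of Theorem 1

*Step 1: reduction.* Put $g_i=Gx_i$, $s_n=|\varepsilon|/\lambda$, $\bar\varepsilon=\varepsilon/|\varepsilon|$ and $f_0=(I-\Pi)\widehat\beta/s_n$. Then $s_n^2=\{1+o_P(1)\}\sigma^2n\lambda^{-2}$. By (2), it suffices to show that
$$\inf_{\alpha\text{ sparse}}\Big\|f_0-\sum_i\alpha_ig_i\Big\|^2\ge\{1-o_P(1)\}D_0,\qquad D_0=A_b\mu\rho^2.$$

Let $z=\sum_i\bar\varepsilon_ig_i$. By (2), $f_0=z-|\varepsilon|^{-1}\sum_i\langle x_i,\widehat\beta-\beta\rangle g_i$. Lemma 1 and Assumption 3(i) give $\|f_0-z\|_*=o_P(\rho)$.

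Take an independent copy $z'$ of $g$ and put $g_i'=g_i-\bar\varepsilon_i(z-z')$. A covariance calculation shows that, given $\varepsilon$, the curves $z,g_1',\dots,g_n'$ are independent copies of $g$. Since $E\varepsilon_i^2<\infty$ and $L=o(n)$, we have $\max_{|S|=L}\sum_{i\in S}\bar\varepsilon_i^2=o_P(1)$. Hence, uniformly over sparse $\alpha$,
$$\Big\|\Big(f_0-\sum_i\alpha_ig_i\Big)-\Big(z-\sum_i\alpha_ig_i'\Big)\Big\|_*\le(1+|\alpha|)\,o_P(\rho).\tag{10}$$

*Step 2: large coefficients.* Choose a constant $K$ such that $\sum_{R<j\le2R}\log(1+KR^b\mu_j)\ge6R$. By (6) with $t=KR^b$,
$$P(\|P_R^\perp g\|^2\le2\rho^2/K)\le e^{-2R}.$$
Nets of small fixed mesh on the sparse unit spheres have $e^{R+O(L)}$ points in all. A union bound and Lemma 1 show that w.h.p. $\|P_R^\perp\sum_i\alpha_ig_i'\|\ge c\rho|\alpha|$ for all sparse $\alpha$. Also $\|P_R^\perp z\|\le C\rho$ w.h.p., by (7). By (10), there is a constant $a_0$ such that w.h.p. every sparse $\alpha$ with $|\alpha|>a_0$ has squared error at least $D_0$.

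*Step 3: bounded coefficients.* For $\delta\in(0,1)$, let $T=P^\perp_{\delta R}$. Put $k=(2/\omega)^b/v_*$ and $t=kR^b/\mu$, so that $tD_0=2R/(b-1)$. Define
$$\psi_n(v)=\frac1R\sum_{j>\delta R}\Big\{\log(1+tv\mu_j)+\frac{tz_j^2}{1+tv\mu_j}\Big\}.$$
Its variance is $O(1/R)$, and its derivative is $O_P(1)$ uniformly on $[0,a_0^2]$. So it converges in probability, uniformly on that interval, to
$$\psi^{\delta}(v)=\int_\delta^\infty\Big\{\log(1+kvx^{-b})+\frac k{x^b+kv}\Big\}dx.$$
As $\delta\downarrow0$, this increases to $\omega k^{1/b}(v^{1/b}+v^{1/b-1}/b)$. The limit has minimum $2+2/(b-1)$, attained at $v=v_*$.

Given $\eta\in(0,1)$, compactness yields $\delta$ with $\psi^\delta>2+(2-\eta)/(b-1)$ on $[0,a_0^2]$. W.h.p. $\psi_n$ satisfies the same bound. On that event, (6) with $v=|\alpha|^2$ gives, for each fixed $\alpha$ with $|\alpha|\le a_0$,
$$P\Big\{\Big\|T\Big(z-\sum_i\alpha_ig_i'\Big)\Big\|^2\le(1-\eta)D_0\ \Big|\ z,\varepsilon\Big\}\le\exp\Big\{-R-\frac{\eta R}{2(b-1)}\Big\}.$$
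Take a union bound over $\eta'$-nets of the sparse balls of radius $a_0$, which have $e^{R+O(L)}$ points in all. By Lemma 1 and (4), leaving the net changes the norm by at most $C\delta^{-b/2}\eta'\rho$. Apply (10), then let $\eta'$ and $\eta$ tend to zero in that order. ∎

### A.3. Proof of Theorem 2

Only the upper bound remains. Fix $K\ge1$ and now put $g_i=(G+K\Pi)x_i$. This changes the covariance by finite rank, so the spectrum is still $(\mu,b)$ by Weyl's inequalities. By the second equation in (2), the reduction (10) holds for these $g_i$ as well.

Choose $\tau>0$ with $\pi_0=P(|\varepsilon_i|\ge\tau)>0$. Call $i$ *eligible* if $|\varepsilon_i|\ge\tau$, and let $\varsigma_i$ be the sign of $\varepsilon_i$. W.h.p. there are at least $\pi_0n/2$ eligible indices. We use only these, with coefficients of sign $\varsigma_i$. Given $\varepsilon$, multiplying the $g_i$, or the $g_i'$, by these signs preserves their joint law.

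*Step 1: main selection.* Fix $0<\delta<\pi_0/4$. Form $\ell=\lfloor(1-2\delta)L\rfloor$ disjoint blocks of $m'=\lfloor\pi_0m/2\rfloor$ eligible indices. Define $t$ by $\Lambda(t)=2(1-\delta)\ell\log m'$, and write $z_j=\sqrt{\mu_j}\,\zeta_j$.

Given $z$, let $Q$ make the vectors $(V_{lj})_{l\le\ell}$ independent over $j\le N$, with laws
$$N\Big(\frac{B_j\zeta_j}{\sqrt{v_*\ell}}\mathbf 1,\ I-\frac{B_j}\ell\mathbf 1\mathbf 1^T\Big).$$
By (5) and Chebyshev's inequality, every block has cost at most
$$\frac1\ell\sum_j\Big\{F(B_j)+\frac{B_j^2\zeta_j^2}{2v_*}\Big\}=\{1+o_P(1)\}\frac{\Lambda(t)}{2\ell}.$$
So w.h.p. Lemma 3 applies to the curves $\varsigma_ig_i'$, conditionally on $(\varepsilon,z)$, with $\theta=\delta$.

Put $E_0=\sqrt{v_*/\ell}\sum_l\bar V_l-P_Nz$. After averaging over $z$, its coordinates are independent centered normals with variances $\{B_j(1-B_j)+v_*B_j\}/t\le2/t$. Therefore
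$$\|E_0\|^2\le\{1+o_P(1)\}\frac{\Lambda(t)}{bt}=\{1+O(\delta)+o_P(1)\}D_0.$$

*Step 2: correction.* Give the selected records the coefficients $\alpha_{i_l}=\varsigma_{i_l}\sqrt{v_*/\ell}$. By (9) and (10), $f=f_0-\sum_i\alpha_ig_i+E_0$ has $\|f\|_*=o_P(\rho)$.

Apply Lemma 2 to $f/\|f\|_*$ and the eligible curves $\varsigma_ig_i$, with $u_i=1$ and $\Delta=0$. Adding the resulting coefficients, multiplied by $\|f\|_*$, uses at most $\delta L$ more records and gives
$$\Xi:=\Big\|f_0-\sum_i\alpha_ig_i\Big\|\le\|E_0\|+o_P(\rho).$$
By orthogonality, $\|f_0-\sum_i\alpha_iGx_i\|\le\Xi$ and $\|\sum_i\alpha_i\Pi x_i\|\le\Xi/K$.

*Step 3: the polynomial constraint.* Take an orthonormal basis of $\mathcal P$ together with its negatives. By nondegeneracy, w.h.p. each of these $2q$ vectors is within $1/(2\sqrt q)$ of some eligible $\varsigma_i\Pi x_i$ with $\|Gx_i\|\le C_0$. Here $C_0$ does not depend on $K$ or $\delta$.

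The convex hull of these $2q$ points contains the ball of radius $1/(2\sqrt q)$ about zero. So we can make $\sum_i\alpha_i\Pi x_i=0$ by adding correctly signed coefficients of total size at most $2\sqrt q\,\Xi/K$. At most $L$ records have now been used. The function $\widetilde f=\Pi\widehat\beta+s_n\sum_i\alpha_iGx_i$ satisfies
$$\|\widetilde f-\widehat\beta\|\le(1+2\sqrt q\,C_0/K)\,s_n\Xi.$$

*Step 4: weights.* We have $\max_i\|x_i\|=O_P(\sqrt{\log n})$ by (7). Assumption 3(ii) then gives $\max_i|\langle x_i,\widetilde f-\beta\rangle|=o_P(1)$. Hence w.h.p. every eligible residual $y_i-\langle x_i,\widetilde f\rangle$ has sign $\varsigma_i$.

On the records used, set
$$w_i=\frac{\lambda s_n\alpha_i}{y_i-\langle x_i,\widetilde f\rangle}\ge0,$$
and set $w_i=0$ elsewhere. By (2), $\widetilde f$ minimizes (1). It is the only minimizer, because almost surely any $q$ of the $\Pi x_i$ span $\mathcal P$. Letting $\delta\to0$ and $K\to\infty$ completes the proof. ∎

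### A.4. Proof of Theorem 3

Take $g_i=\varepsilon_i$, $T=P_{\delta R}^\perp$ and $\eta\in(0,1)$. Define $t$ by $\Lambda(t)\Phi=2R/v_*$, so that $LtD_n=2R/(b-1)$.

For $M\in\mathcal M$, let $m_1,\dots,m_d$ be the eigenvalues of $M_\delta=M+\delta I$. By (5), uniformly in $M$,
$$\frac1R\sum_{k\le d}\sum_{j>\delta R}\log\Big(1+\frac{t\mu_j}{m_k}\Big)\ge\frac{2\operatorname{tr}M_\delta^{-1/b}}{v_*\Phi}-d\int_0^\delta\log\Big(1+\frac C{\delta x^b}\Big)dx-o(1).$$
As $\delta\downarrow0$, the integral tends to zero. By monotonicity and compactness, $\min_{\mathcal M}\operatorname{tr}M_\delta^{-1/b}$ increases to $\Phi$. For small $\delta$, the right side therefore exceeds $2+(2-\eta)/(b-1)$.

Now apply (6) with parameter $Lt$. If $Z$ is Gaussian with any mean and covariance $\Omega\otimes\Sigma$, where $\Omega\succeq(LM_\delta)^{-1}$, then
$$P\{\|TZ\|^2\le(1-\eta)D_n\}\le\exp\Big\{-R-\frac{\eta R}{2(b-1)}\Big\}.\tag{11}$$
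Moreover $\|T(\widehat\beta-\beta)\|^2=O_P(\rho^2/n)=o_P(D_n)$, uniformly in $\beta$. Since $\eta$ is arbitrary, it suffices to bound $\|T(\widetilde\beta-\beta)\|$ from below.

(i) Let $U_S$ and $A$ be the $L\times d$ matrices with rows $u_i^T$ and $a_i^T$, and put $M=U_S^TU_S/L\in\mathcal M$. Since $A^TU_S=I$, the Gauss–Markov inequality gives $A^TA\succeq(LM_\delta)^{-1}$. Write $A=O(A^TA)^{1/2}$ with $O^TO=I$. Then
$$\|T(\widetilde\beta-\beta)\|=\|TA^T\varepsilon_S\|\ge\|T(LM_\delta)^{-1/2}O^T\varepsilon_S\|.$$
For fixed $S$ and $O$, given the covariates, (11) applies to the right side. Take a union bound over $S$ and an $\eta'$-net of the matrices $O$, with $e^{R+O(L)}$ pairs in all. By Lemma 1 and (4), leaving the net changes the right side by at most $C_\delta\eta'\rho/\sqrt L$. Since $D_n\asymp\rho^2/L$, taking $\eta'$ small proves (i).

(ii) Give $\beta$ the prior $N(0,I\otimes\Sigma)$. For each fixed $S$, let $\widetilde\beta_S$ be the report that the rule would make from $S$. Given the covariates, the seed and $(y_i)_{i\in S}$, the difference $\beta-\widetilde\beta_S$ is Gaussian with covariance $(I+U_S^TU_S)^{-1}\otimes\Sigma$.

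We have $I+U_S^TU_S\preceq LM_\delta$, where $M$ is the information matrix of any $L$-set containing $S$. Thus (11) applies. A union bound over all $S$ covers the selected set, however it was chosen. So (3) holds w.h.p. under the prior, and hence under some sequence $\beta_n$.

(iii) On the compact set $\{M\in\mathcal M:\|M-M_*\|\ge\epsilon\}$, the criterion is at least some finite $\Phi'>\Phi$. Repeat the proof of (i) on this set with $\Phi'$ in place of $\Phi$. W.h.p., every fit whose information matrix lies there has squared error at least $(1-\eta)(\Phi'/\Phi)^bD_n$. For small $\eta$, this exceeds $D_n$ by a fixed factor. ∎

### A.5. Proofs of Theorem 4 and Proposition 1

*Step 1: design.* Differentiating $\operatorname{tr}M^{-1/b}$ at $M_*$ in the direction $uu^T-M_*$ gives Kiefer's inequality
$$u^TM_*^{-1-1/b}u\le\Phi,\qquad u\in\mathcal U.\tag{12}$$
Fix $\delta\in(0,1/2)$ and $\ell=\lfloor(1-\delta)L\rfloor$. Write $M_*$ as a finite convex combination of matrices $uu^T$. By repeating its support points, choose $\bar u_1,\dots,\bar u_\ell\in\mathcal U$ with $M_\ell=\ell^{-1}\sum_l\bar u_l\bar u_l^T\to M_*$.

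Let $\epsilon_n\to0$ so slowly that the ball of radius $\epsilon_n$ about each support point has probability at least $1/\log m$. W.h.p., the indices $i>\delta n$ then contain $\ell$ disjoint blocks of size $m'=\lfloor m/(4\log m)\rfloor$, with $|u_i-\bar u_l|\le\epsilon_n$ throughout block $l$. The blocks depend only on the covariates, and $\log m'\sim\log m$.

*Step 2: main selection.* Define $t$ by $v_*\Lambda(t)\Phi/2=(1-\delta)\ell\log m'$. Let $O$ have rows $o_l^T=\bar u_l^T(\ell M_\ell)^{-1/2}$, so that $O^TO=I$. Put $\mathbf B_j=t\mu_j(M_\ell+t\mu_jI)^{-1}$.

Let $Q$ make the vectors $(V_{lj})_{l\le\ell}$ independent over $j\le N$, with laws $N(0,I-O\mathbf B_jO^T)$. Apply (5) in each eigendirection of $M_\ell$, and then (12). Uniformly in $l$,
$$\mathrm{cost}_l\le\sum_jo_l^TF(\mathbf B_j)o_l\le\{1+o(1)\}\frac{v_*\Lambda(t)}{2\ell}\,\bar u_l^TM_\ell^{-1-1/b}\bar u_l\le\{1-\delta+o(1)\}\log m'.$$
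So Lemma 3 applies with $\theta=\delta$.

Put $E_0=(\ell M_\ell)^{-1}\sum_l\bar u_l\bar V_l$. Its coordinates are independent centered normal vectors with covariances $\mathbf B_j/(\ell t)$. By (5) and Chebyshev's inequality,
$$\|E_0\|^2\le\{1+o_P(1)\}\frac{\Lambda(t)\Phi}{b\ell t}=\{1+O(\delta)+o_P(1)\}D_n.$$

*Step 3: correction.* Put $\Delta=\widehat\beta-\beta$, so the residuals are $r_i=\varepsilon_i-u_i^T\Delta$. We have $\|\Delta\|_*=O_P(\rho/\sqrt n)=o_P(R^{-b/2})$. Define $f=\ell^{-1}\sum_lu_{i_l}r_{i_l}-M_\ell E_0$. Then
$$f=\frac1\ell\sum_l\bar u_l(\varepsilon_{i_l}-\bar V_l)+\frac1\ell\sum_l(u_{i_l}-\bar u_l)\varepsilon_{i_l}-\frac1\ell\sum_lu_{i_l}u_{i_l}^T\Delta.$$
Each term is $o_P(\rho/\sqrt L)$ in $\|\cdot\|_*$, by (9), Lemma 1 and the bound on $\Delta$, respectively.

Fix $\eta'>0$ and put $r=\eta'\rho/\sqrt L$. Set $w_i=1/\ell$ for $i>\delta n$ and $w_i=r\gamma_i$ for $i\le\delta n$. These weights are nonrandom. W.h.p., Lemma 2 applies to $-f/r$. Adding its records to the $i_l$ gives a set $S$ with $|S|\le L$ and
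$$\Big\|\sum_{i\in S}w_iu_ir_i-M_\ell E_0\Big\|\le C_\delta r,\qquad\Big\|\sum_{i\in S}w_iu_iu_i^T-M_\ell\Big\|\le C_\delta\eta'+o(1).$$
Now use
$$\widetilde\beta_S-\widehat\beta=\Big(\sum_{i\in S}w_iu_iu_i^T\Big)^{-1}\sum_{i\in S}w_iu_ir_i.\tag{13}$$
Choosing first $\delta$ and then $\eta'$ small proves Theorem 4. Nothing in the construction depends on $\beta$.

For Proposition 1, the function $f$ in Step 2 of Algorithm 1 has $\|f\|_*=O_P(\rho/\sqrt L)$. Step 3 is the construction of Lemma 2 for $-f/\|f\|_*$, with weights $\|f\|_*\gamma_i$. It gives $\|\sum_{i\in S}w_iu_ir_i\|\le C\|f\|_*$ w.h.p. The matrix inverted in (13) dominates that of the initial records, which converges to $E(u_iu_i^T)$. ∎

### A.6. Proofs of the Corollaries

*Corollary 1.* Assumption 1 is immediate. The Brownian covariance $\Gamma$ is injective, has eigenvalues $\{(j-\frac12)\pi\}^{-2}$, and satisfies $-(\Gamma x)''=x$. Since $(-1)^q(Gx)^{(2q)}=x-\Pi x$, the operator $G-\Gamma^q$ has finite rank. So $G\Gamma G-\Gamma^{2q+1}$ has finite rank, which gives Assumption 2. Similarly, the covariance eigenvalues of $G^{1/2}x_i$ are $O(j^{-2q-2})$.

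Put $h=\widehat\beta-\beta$. The normal equations give
$$\mathcal N^2:=\sum_i\langle x_i,h\rangle^2+\lambda\|h^{(q)}\|^2=\sum_i\varepsilon_i\langle x_i,h\rangle-\lambda\langle\beta^{(q)},h^{(q)}\rangle.$$
Write $h=\Pi h+G^{1/2}v$ with $\|v\|=\|h^{(q)}\|$. Let $\bar x_i$ be the part of $G^{1/2}x_i$ beyond its first $k=\lceil\lambda\rceil$ principal components. Let $\mathsf P$ project $\mathbb R^n$ onto the span of these $k$ score vectors and the $q$ score vectors of $\Pi x_i$. Splitting $\varepsilon$ by $\mathsf P$ and applying Cauchy–Schwarz gives
$$\mathcal N\le|\mathsf P\varepsilon|+\lambda^{-1/2}\Big\|\sum_i(\varepsilon-\mathsf P\varepsilon)_i\bar x_i\Big\|+\lambda^{1/2}\|\beta^{(q)}\|.$$
The three terms have second moments $O(k)$, $O(nk^{-2q-1}/\lambda)$ and $O(\lambda)$. Hence $\mathcal N^2=O_P(\lambda)$. This proves Assumption 3(i) and shows that $\|h^{(q)}\|=O_P(1)$.

The empirical covariance is within $O_P(n^{-1/2})$ of $\Gamma$. So the function $\bar h(t)=\int_t^1h$ satisfies $\|\bar h\|=\|\Gamma^{1/2}h\|=O_P(n^{-1/4})(1+\|h\|)$. The Sobolev interpolation inequality gives $\|h\|\le C(a^{-1}\|\bar h\|+a^q\|h^{(q)}\|)$ for $0<a\le1$. Taking $a=n^{-1/8}$ yields $\|h\|=O_P(n^{-1/8})$. Finally, $n\lambda^{-2}R^{1-b}\le\lambda^{-2q}$, so Assumption 3(ii) holds. The constant for $q=2$ follows from $2\sin(\pi/10)=(\sqrt5-1)/2$. ∎

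*Corollary 2.* By Theorems 3(ii) and 4, such rules exist exactly when $nD_n\to0$, that is, when $L^b\{\log(n/L)\}^{b-1}/n\to\infty$. If $L\le n^{(1+1/b)/2}$, then $\log(n/L)\asymp\log n$ and this is the stated condition. For larger $L$, both conditions hold. ∎
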